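# Irreversible Investment with an Unknown Lévy Profit Law: The Limits of Learning While Waiting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent may invest irreversibly in a project whose log-profit is a Lévy process of unknown law, of which she observes one trajectory. We assume an exponential moment condition and exclude monotone and compound Poisson processes. We determine which fractions of the full-information value she can earn as the initial profit tends to zero, so that her observation period becomes arbitrarily long. The only obstacle is one bit, the sign of the mean log-growth: certain pairs of laws, which we call twins, cannot be separated on the paths that generate value. We find the resulting efficient frontier and data-driven rules that attain it. On a compact class of laws, the largest relative value of information over all priors vanishes in the limit if and only if the class contains no twins. Otherwise, two-point priors on twins are asymptotically least favorable. A single rule asymptotically earns more than $2/e$ of the full-information value for every law without downward jumps. This constant is sharp already for geometric Brownian motion, and no positive constant holds if downward jumps are allowed. For known continuous nonnegative payoffs that vanish near zero and grow at most linearly, the sharp universal constant is $1/2$.

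**MSC Codes (2020):** 60G40, 60G51, 62L15, 62C20, 93C41

## 1. Introduction

A firm that postpones an irreversible investment waits both for higher profits and for evidence about how profits evolve. The classical theory [9, 18] captures only the first motive, since it takes the dynamics as known. A basic question about the second motive is whether observation can replace knowledge. If a project starts far from profitability and is watched for a very long time, can an uninformed agent do almost as well as an informed one?

We answer this question for a flow of profits given by an exponential Lévy process whose drift, volatility and jump measure are all unknown. Our starting point is the work of Gierens and Neumann [11], in which the profit is a geometric Brownian motion with two possible drifts. They characterize the investment boundary, bound it from below by means of constant triggers, and study the value of information numerically. We show that two-point problems of this kind, solved by constant triggers, are what remains of the nonparametric problem after a long observation period.

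Bayesian stopping with an unknown drift is also treated by Décamps, Mariotti and Villeneuve [8] and Klein [15] for two-point priors, and by Ekström and Vaicenavicius [10] for general priors. Several papers dispense with a prior and show that the cost of ignorance disappears as data accumulate. Kohler and Walk [16] do so for stationary data and a finite horizon, and Russo, Zeevi and Zhang [20] for independent offers. Christensen, Dexheimer and Strauch [6] and Christensen, Strauch and Trottner [7] treat long-run average criteria for ergodic diffusions and, in [7], Lévy processes. Kleer, van Leeuwaarden and Noordenbos [14] prove prophet inequalities for random walks when additional samples are available. In our problem, the only sample is the path that must itself reach the investment region, and the cost of ignorance need not disappear.

We measure a rule by its *efficiency*, the fraction of the full-information value that it earns. Under assumptions (A1) and (A2) below, we prove the following as the initial profit $x$ tends to zero.

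- An agent who is told only the sign of the mean log-growth attains efficiency one. Without this bit she faces an explicit trade-off within each pair of twins, and rules based on simple estimators attain this trade-off for all pairs at once (Theorem 4.1).
- On any compact class of laws, the best guaranteed efficiency and the Bayesian efficiency under the worst prior have the same explicit limit (Theorem 4.3). Here the prior may depend on $x$.
- The best constant that can be guaranteed for all laws without downward jumps is $2/e$. With downward jumps it is $0$ (Theorem 4.4). For a general class of known nonnegative payoffs, including that of the perpetual American call, it is $1/2$ (Theorem 5.1).
- For geometric Brownian motion with known volatility and drift in a compact interval, the worst relative loss has exact order $1/|\log x|$, $1/\sqrt{|\log x|}$ or $1$, depending on the interval (Theorem 6.1).

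The mechanism is selection. Only paths that climb quickly contribute to the value, and these paths follow an exponentially tilted law. The tilted law can be estimated, but the equation for undoing the tilt has two roots. The description of such paths by a tilt is classical in ruin theory [1, 2], and the related survivorship bias is well known in finance [5]. We also use the Wiener–Hopf approach to stopping problems with known law [4, 19, 22]. Our contribution is to show that the two roots are the only obstruction to learning and to compute what they cost.

Section 2 sets up the problem, and Section 3 introduces the twins and the estimators. Section 4 contains the main results. Section 5 treats general payoffs, and Section 6 the rates in the Brownian model. Two convergence lemmas are proved in the Appendix.

## 2. Model

We fix a discount rate $r>0$ and a sunk cost $I>0$. The profit is $X_t=xe^{Y_t}$, where $Y$ is the coordinate process on the space of càdlàg paths starting at $0$. For a law $P$ under which $Y$ is a Lévy process, we put $\psi_P(z):=\log E_P[e^{zY_1}]$. The agent knows that $P$ belongs to the class $\mathcal P$ of Lévy laws satisfying the following conditions.

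**(A1)** The set $\{z\in\mathbb R:\psi_P(z)<\infty\}$ is open, and $\psi_P(1)<r$.

**(A2)** The process $Y$ is neither monotone nor a compound Poisson process (without drift).

Subject to $\psi_P(1)<r$, which makes the project's value finite, this covers Brownian motion with drift, jump-diffusions with bounded, normal or double exponential jumps, and variance gamma processes.

A *rule* is a stopping time $\tau$ of the right-continuous filtration $(\mathcal F_t)$ generated by $Y$ and an independent uniform variable known at time $0$. Thus randomization is allowed. A rule may depend on $x$, $r$ and $I$. All payoffs are zero on $\{\tau=\infty\}$. By the strong Markov property, the expected net present value is

$$
J(x,P,\tau):=E_P\Big[e^{-r\tau}\Big(\int_0^\infty e^{-rt}X_{\tau+t}\,dt-I\Big)\Big]=E_P\big[e^{-r\tau}g_P(X_\tau)\big],\qquad g_P(s):=\frac{s}{r-\psi_P(1)}-I .
$$

The full-information value and the efficiency of $\tau$ are

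$$
V(x,P):=\sup_\tau J(x,P,\tau),\qquad \operatorname{eff}(x,P,\tau):=\frac{J(x,P,\tau)}{V(x,P)}\le 1 .
$$

We write $T_B:=\inf\{t\ge0:X_t>B\}$ for the rule with constant trigger $B$.

For laws in $\mathcal P$ we write $P^n\to P$ if $\psi_{P^n}(z)\to\psi_P(z)$ whenever $\psi_P(z)<\infty$. A nonempty class $\mathcal K\subset\mathcal P$ is *compact* if every sequence in it has a subsequence converging to a member of $\mathcal K$. An infinite-dimensional example, for a fixed large $c$, consists of all laws with

$$
\psi_P(z)=mz+\int_{[-c,c]}\frac{e^{zy}-1-zy}{y^2}\,N(dy),\qquad |m|\le c,\quad N([-c,c])\le c,\quad N(\{0\})\ge \tfrac1c,\quad \psi_P(1)\le r-\tfrac1c .
$$

Here $N$ is a positive measure and the integrand equals $z^2/2$ at $y=0$.

A *prior* $\nu$ is a probability measure on a compact class, equipped with the $\sigma$-field generated by the maps $P\mapsto P(A)$. As in [11], we compare the Bayesian and the informed value,

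$$
V(x,\nu):=\sup_\tau\int J(x,P,\tau)\,\nu(dP),\qquad \overline V(x,\nu):=\int V(x,P)\,\nu(dP).
$$

We call $1-V(x,\nu)/\overline V(x,\nu)$ the *relative value of information*.

## 3. A Reformulation under a Tilted Law

In this section we identify the law that governs the valuable paths and express the full-information solution through it. We then show how to estimate the relevant quantities.

Let $P\in\mathcal P$. By (A1) and (A2), the function $\psi_P$ is strictly convex and tends to $+\infty$ at both ends of its domain. Hence $\psi_P=r$ has a unique positive root $\beta=\beta(P)$, and $\beta>1$. Define the *tilted law* $Q$ by $dQ=e^{\beta Y_t-rt}dP$ on $\mathcal F_t$. It is a Lévy law with exponent $\psi_Q(z)=\psi_P(z+\beta)-r$ and finite positive mean. For every rule,

$$
J(x,P,\tau)=x^\beta E_Q\big[X_\tau^{-\beta}g_P(X_\tau)\big]. \tag{1}
$$

To recover $P$ from $Q$, one has to solve

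$$
\psi_Q(-\alpha)=-r, \tag{2}
$$

that is, $\psi_P(\beta-\alpha)=0$. Counted with multiplicity, this equation has exactly two roots $0<\beta_1\le\beta_0$, and one of them is $\beta$. They define Lévy laws $P_0$ and $P_1$ by

$$
dP_i=e^{-\beta_iY_t+rt}\,dQ\quad\text{on }\mathcal F_t .
$$

Both have the tilted law $Q$. Since $E_{P_i}Y_1=\psi_Q'(-\beta_i)$, we have

$$
P=P_0\ \text{ if }E_PY_1\le0,\qquad P=P_1\ \text{ if }E_PY_1\ge0 .
$$

Moreover, $P_i\in\mathcal P$ if and only if $\beta_i>1$, which always holds for $i=0$. If $\beta_0>\beta_1>1$, we call $(P_0,P_1)$ a pair of *twins*.

For geometric Brownian motions $dX_t=\mu X_tdt+\sigma X_tdW_t$, twins have the same volatility and drifts $\mu_0<\mu_1<r$ with $\mu_0+\mu_1=\sigma^2$. All values $\beta_0>\beta_1>1$ occur in this way: take $\sigma^2=2r/(\beta_0\beta_1)$ and let $Y$ have drift $\sigma^2(\beta_0+\beta_1)/2$ under $Q$.

We use two facts from fluctuation theory. Let $\zeta$ be an independent exponential time of rate $r$, and put

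$$
M:=\sup_{t\le\zeta}Y_t,\qquad D:=M-Y_\zeta,\qquad R:=-\inf_{t\ge0}Y_t .
$$

For $y\ge0$, let $O_y$ be the overshoot of $Y$ at its first passage above $y$.

**(F1)** [21, Sections 45 and 48] Under any Lévy law $P$, the variables $M$ and $D$ are independent. The law of $D$ is infinitely divisible on $[0,\infty)$, with no drift and with Lévy measure $\int_0^\infty t^{-1}e^{-rt}P(-Y_t\in du)\,dt$ on $u>0$. If $Y$ drifts to $+\infty$, the law of $R$ has the same description with $r=0$.

**(F2)** [3, Lemmas 2 and 3] If $Y$ has finite positive mean and is not compound Poisson, then $O_y$ converges in law to a finite variable $O_\infty$ as $y\to\infty$.

Changing measure at the first passage time gives

$$
P(M>y)=e^{-\beta y}E_Q\big[e^{-\beta O_y}\big]\le e^{-\beta y},\qquad y\ge0. \tag{3}
$$

The next lemma is a known verification argument (see [19, 22]). We include its short proof.

**Lemma 3.1.** *Let $\phi$ be continuous with $|\phi(s)|\le C(1+s^a)$ for some $0\le a<\beta$. Suppose that $\phi\le0$ on $(0,B]$ and that $\phi$ is nonnegative and increasing on $[B,\infty)$. Put $g(s):=E_P[\phi(se^M)]$. Then $T_B$ maximizes $E_P[e^{-r\tau}g(X_\tau)]$. Moreover, for every $B'>0$,*

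$$
E_P\big[e^{-rT_{B'}}g(X_{T_{B'}})\big]=E_P\big[\phi(xe^M);\,xe^M>B'\big].
$$

*Proof.* The strong Markov property and the lack of memory of $\zeta$ give

$$
E_P\big[e^{-r\tau}g(X_\tau)\big]=E_P\Big[\phi\Big(\sup_{\tau\le t\le\zeta}X_t\Big);\,\tau<\zeta\Big]\le E_P\big[\phi^+(xe^M)\big].
$$

For $\tau=T_{B'}$, the event $\{\tau<\zeta\}$ almost surely equals $\{xe^M>B'\}$, and on it the supremum is $xe^M$. For $B'=B$ we obtain equality. ∎

By (F1), we have $E_P[e^M]E_P[e^{-D}]=r/(r-\psi_P(1))$. Therefore

$$
g_P(s)=I\,E_P\Big[\frac{se^M}{x^*}-1\Big],\qquad x^*=x^*(P):=\frac{rI}{E_P[e^{-D}]} . \tag{4}
$$

By Lemma 3.1, the informed agent uses the trigger $x^*$, and $V(x,P)=I\,E_P[(xe^M/x^*-1)^+]\in(0,\infty)$. The triggers of both twins can be read off from $Q$.

**Lemma 3.2.** *The function $H(\alpha):=E_Q[e^{\alpha R}]$ is finite on $(-\infty,\bar\alpha)$ for some $\bar\alpha>\beta_0$. The numbers*

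$$
x_i^*:=rI\,\frac{H(\beta_i)}{H(\beta_i-1)},\qquad i\in\{0,1\},
$$

*satisfy $x_i^*=x^*(P_i)$ whenever $P_i\in\mathcal P$. Moreover, $rI<x_1^*\le x_0^*$, and $x_1^*<x_0^*$ if $\beta_1<\beta_0$.*

*Proof.* By (A1), there is $\bar\alpha>\beta_0$ with $\psi_Q(-\bar\alpha)<0$. Then $e^{-\bar\alpha Y}$ is a $Q$-supermartingale, so

$$
Q(R>u)\le e^{-\bar\alpha u},\qquad u\ge0. \tag{5}
$$

We have $e^{-rt}P_i(-Y_t\in du)=e^{\beta_iu}Q(-Y_t\in du)$. By (F1), the Lévy measure of $D$ under $P_i$ is thus $e^{\beta_iu}$ times that of $R$ under $Q$. It follows that

$$
P_i(D\in du)=\frac{e^{\beta_iu}}{H(\beta_i)}\,Q(R\in du),
$$

and (4) gives $x^*(P_i)=x_i^*$. Finally, $R$ has a nonzero Lévy measure and so is nondegenerate. Hence $H$ is strictly increasing and strictly log-convex, which yields the inequalities. ∎

Let $F$ be the law of $Y_1$ under $Q$. We call $\mathfrak s(P):=(F,\beta_0,\beta_1,x_0^*,x_1^*)$ the *profile* of $P$. Two distinct laws in $\mathcal P$ have the same profile exactly when they are twins. Profiles lie in the metrizable space

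$$
\mathcal S:=\{(F,\beta_0,\beta_1,x_0^*,x_1^*):\ \beta_0>1,\ 0\le\beta_1\le\beta_0,\ rI\le x_1^*\le x_0^*\},
$$

where $F$ ranges over the probability measures on $\mathbb R$ with the weak topology.

For $k\in\mathbb N$, we estimate the profile from the path on $[0,k^2]$ in three steps.

1. Let $\hat F$ be the empirical law of the $k^2$ unit increments of $Y$, and let $\hat\Phi(\alpha):=\int e^{-\alpha y}\hat F(dy)$.
2. Let $[\hat\beta_1,\hat\beta_0]$ be the set of minimizers of the convex function $\max\{\hat\Phi,e^{-r}\}$ on $[0,k]$.
3. Cut the path into $k$ blocks of length $k$. Let $R_l:=\sup_{t\le k}(Y_{(l-1)k}-Y_{(l-1)k+t})$ be the largest fall below the starting point of block $l$, and put

$$
\hat H(\alpha):=\frac1k\sum_{l=1}^ke^{\alpha R_l},\qquad \hat x_i:=rI\,\frac{\hat H(\hat\beta_i)}{\hat H(\hat\beta_i-1)} .
$$

If $\hat\beta_0>1$, then $\hat{\mathfrak s}_k:=(\hat F,\hat\beta_0,\hat\beta_1,\hat x_0,\hat x_1)$ lies in $\mathcal S$, because $\hat H$ is increasing and log-convex. Otherwise we let $\hat{\mathfrak s}_k$ be a fixed element of $\mathcal S$. The following two lemmas are proved in the Appendix.

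**Lemma 3.3.** *Let $P^n\to P$, with tilted laws $Q^n$, and let $k_n\to\infty$. Then $\beta(P^n)\to\beta(P)$, $x^*(P^n)\to x^*(P)$ and $\mathfrak s(P^n)\to\mathfrak s(P)$. Moreover, $\hat{\mathfrak s}_{k_n}\to\mathfrak s(P)$ in $Q^n$-probability.*

The cost of a wrong trigger is described by

$$
\rho_\beta(u):=u^{-\beta}\big(1+\beta(u-1)\big),\qquad u>0,\ \beta\ge1 .
$$

We have $\rho_\beta'(u)=\beta(\beta-1)u^{-\beta-1}(1-u)$. So for $\beta>1$ this function increases strictly up to $\rho_\beta(1)=1$ and then decreases strictly, while $\rho_1\equiv1$.

**Lemma 3.4.** *For each $P\in\mathcal P$ there is $v(P)\in(0,\infty)$ with the following property. If $P^n\to P$, $x_n\to0$ and $B_n\to B\in(0,\infty)$, then*

$$
x_n^{-\beta(P^n)}J(x_n,P^n,T_{B_n})\to v(P)\,\rho_{\beta(P)}\big(B/x^*(P)\big).
$$

*In particular, $x_n^{-\beta(P^n)}V(x_n,P^n)\to v(P)$.*

## 4. Characterization of the Attainable Efficiencies

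We first determine the efficient frontier. From it we derive the worst-case value of information and the universal guarantees.

### 4.1. The Efficient Frontier

To each element of $\mathcal S$ we associate the functions

$$
h_0(B):=\rho_{\beta_0}(B/x_0^*),\qquad h_1(B):=\rho_{\beta_1\vee1}(B/x_1^*),\qquad B\in[x_1^*,x_0^*].
$$

On this interval, $h_0$ increases strictly to $1$ and $h_1$ is nonincreasing from $1$.

A *selector* is a continuous function $\Lambda$ on $\mathcal S$ with $x_1^*\le\Lambda\le x_0^*$. For $x<rI$, put $k=k(x):=\lceil(\log(rI/x))^{1/4}\rceil$ and define the rule

$$
\tau_x^\Lambda:=\inf\{t\ge k^2:X_t>\Lambda(\hat{\mathfrak s}_k)\}.
$$

It uses no knowledge of $P$.

**Theorem 4.1.**

*(i) Let $\Lambda$ be a selector. For every $P\in\mathcal P$, with $i$ such that $P=P_i$,*

$$
\lim_{x\to0}\operatorname{eff}(x,P,\tau_x^\Lambda)=h_i\big(\Lambda(\mathfrak s(P))\big).
$$

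*The convergence is uniform on every compact class.*

*(ii) Let $(P_0,P_1)$ be twins, let $x_n\to0$, and let $\tau_n$ be any rules with $\operatorname{eff}(x_n,P_i,\tau_n)\to\ell_i\in[-\infty,1]$ for $i=0,1$. Then there is $B\in[x_1^*,x_0^*]$ such that $\ell_0\le h_0(B)$ and $\ell_1\le h_1(B)$.*

The selector $\Lambda=x_0^*$ has limiting efficiency one for all laws with $E_PY_1\le0$. The selector $\Lambda=x_1^*$ has limiting efficiency one for all laws with $E_PY_1\ge0$. So knowing the sign is asymptotically as good as knowing the whole law. By (ii), no rules are asymptotically efficient for both members of a pair of twins, even if they are designed for that pair alone. Every point of the frontier in (ii) is reached by a convex combination of the two selectors.

The proof of (ii) rests on an exact solution of the Bayesian problem for twins.

**Lemma 4.2.** *Let $(P_0,P_1)$ be twins, $\gamma:=\beta_0-\beta_1$ and $B\in(x_1^*,x_0^*)$. There is $p=p(B)>0$ such that, for every $x>0$, the rule $T_B$ maximizes*

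$$
J(x,P_0,\tau)+p\,x^\gamma J(x,P_1,\tau).
$$

*Proof.* Since $dP_1=e^{\gamma Y_t}dP_0$ on $\mathcal F_t$, the expression equals $E_{P_0}[e^{-r\tau}g(X_\tau)]$ with $g(s)=g_{P_0}(s)+ps^\gamma g_{P_1}(s)$. For the path up to time $\zeta$, the density is $e^{\gamma M}e^{-\gamma D}$. By the independence in (F1),

$$
P_1(M\in dy)=\kappa\,e^{\gamma y}P_0(M\in dy),\qquad\kappa:=E_{P_0}[e^{-\gamma D}]=1/E_{P_0}[e^{\gamma M}] .
$$

Applying (4) to both laws, we obtain $g(s)=E_{P_0}[\phi(se^M)]$ with

$$
\phi(s):=I\Big(\frac s{x_0^*}-1\Big)+Ip\kappa\,s^\gamma\Big(\frac s{x_1^*}-1\Big).
$$

This function is negative on $(0,x_1^*]$ and increasing on $[x_1^*,\infty)$. There is exactly one $p>0$ with $\phi(B)=0$. As $1+\gamma<\beta_0$, Lemma 3.1 applies. ∎

Every $p>0$ arises from some $B$. Taking $px^\gamma=\pi/(1-\pi)$ shows that an agent with belief $\pi$ in $P_1$ has the boundary function

$$
b(\pi)=\frac{1-\pi+\kappa\pi}{(1-\pi)/x_0^*+\kappa\pi/x_1^*}.
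$$

For Brownian twins, $M$ is exponential with rate $\beta_0$ under $P_0$, so $\kappa=\beta_1/\beta_0$. Then $b$ is the lower bound $\underline b$ of [11, Theorem 4.1]. That the case $\mu_0+\mu_1=\sigma^2$ reduces to one dimension is known from the lump-sum model [8, 15].

*Proof of Theorem 4.1.* (i) Let $P^n\to P$ and $x_n\to0$. Write $k=k(x_n)$, $\hat B=\Lambda(\hat{\mathfrak s}_k)$ and $u_n(s,B):=s^{-\beta(P^n)}J(s,P^n,T_B)$. By (1) and the Markov property at time $k^2$,

$$
x_n^{-\beta(P^n)}J(x_n,P^n,\tau_{x_n}^\Lambda)=E_{Q^n}\big[u_n(X_{k^2},\hat B)\big]. \tag{6}
$$

Since $\hat B\ge rI$, formula (1) bounds the absolute value of the integrand by $\sup_{s\ge rI}s^{-\beta(P^n)}|g_{P^n}(s)|$. This is bounded in $n$.

The exponents $\psi_{Q^n}$ converge near $0$, so $E_{Q^n}|Y_{k^2}|=O(k^2)=o(|\log x_n|)$. Hence $X_{k^2}\to0$ in $Q^n$-probability. By Lemma 3.3, also $\hat B\to\Lambda(\mathfrak s(P))$ in $Q^n$-probability. Lemma 3.4 holds along arbitrary sequences, so we may pass to the limit in (6). Dividing by $x_n^{-\beta(P^n)}V(x_n,P^n)$ gives

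$$
\operatorname{eff}(x_n,P^n,\tau^\Lambda_{x_n})\to\rho_{\beta(P)}\big(\Lambda(\mathfrak s(P))/x^*(P)\big).
$$

This is the asserted limit, and it is continuous in $P$ by Lemma 3.3. Convergence along all such sequences implies uniform convergence on compact classes.

(ii) If $\ell_0\le h_0(x_1^*)$, take $B=x_1^*$. Otherwise $\ell_0=h_0(B)$ for some $B\in(x_1^*,x_0^*]$. Let $B'\in(x_1^*,B)$. We compare $\tau_n$ with $T_{B'}$ in Lemma 4.2, divide by $x_n^{\beta_0}$ and apply Lemma 3.4. This yields

$$
v(P_0)\big(\ell_0-h_0(B')\big)+p(B')\,v(P_1)\big(\ell_1-h_1(B')\big)\le0 .
$$

The first term is positive, so $\ell_1<h_1(B')$. Letting $B'\uparrow B$ completes the proof. ∎

### 4.2. The Value of Information for Arbitrary Priors

For each element of $\mathcal S$, the function $h_0-h_1$ is strictly increasing, nonpositive at $x_1^*$ and nonnegative at $x_0^*$. Let $B^*$ be its unique zero, and put

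$$
h^*:=h_0(B^*)=h_1(B^*).
$$

By uniqueness, $B^*$ and $h^*$ are continuous on $\mathcal S$. For twins we have $x_1^*<B^*<x_0^*$ and $0<h^*<1$. For a law with $E_PY_1=0$ we have $h^*=1$.

**Theorem 4.3.** *Let $\mathcal K\subset\mathcal P$ be compact, and let $\nu$ range over all priors on $\mathcal K$. Then*

$$
\lim_{x\to0}\ \sup_\tau\inf_{P\in\mathcal K}\operatorname{eff}(x,P,\tau)=\lim_{x\to0}\ \inf_\nu\frac{V(x,\nu)}{\overline V(x,\nu)}=\min\{h^*(\mathfrak s(P_0)):(P_0,P_1)\text{ twins in }\mathcal K\},
$$

*where $\min\emptyset:=1$. In particular, the largest relative value of information tends to zero if and only if $\mathcal K$ contains no pair of twins.*

*Proof.* A rule with efficiency at least $c$ throughout $\mathcal K$ earns at least $c\overline V(x,\nu)$ under every prior. So for each $x$, the first quantity is at most the second.

For the upper bound, let $(P_0,P_1)$ be twins in $\mathcal K$. Let $\nu_x$ be the prior on this pair with odds $p(B^*)x^\gamma$ in favor of $P_1$. By Lemma 4.2, the rule $T_{B^*}$ is optimal for $\nu_x$. Hence $V(x,\nu_x)/\overline V(x,\nu_x)$ is a weighted average of the two efficiencies of $T_{B^*}$. Both tend to $h^*$ by Lemma 3.4.

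For the lower bound, put $\mathcal S_i:=\{\mathfrak s(P):P\in\mathcal K,\ P=P_i\}$. These sets are compact by Lemma 3.3, since $P=P_i$ means $\beta(P)=\beta_i$. Let $d_i$ be the distance to $\mathcal S_i$ in a metric on $\mathcal S$, with $d_i=\infty$ if $\mathcal S_i$ is empty. For $\varepsilon>0$, consider the selector

$$
\Lambda:=B^*+\min\{1,d_1/\varepsilon\}\,(x_0^*-B^*)-\min\{1,d_0/\varepsilon\}\,(B^*-x_1^*).
$$

At the profile of $P=P_i\in\mathcal K$ we have $d_i=0$. So $\Lambda$ lies between $B^*$ and $x_i^*$, and it equals $x_i^*$ if $d_{1-i}\ge\varepsilon$. By Theorem 4.1(i),

$$
\liminf_{x\to0}\ \inf_{P\in\mathcal K}\operatorname{eff}(x,P,\tau_x^\Lambda)\ge\min\{h^*(\mathfrak s):\mathfrak s\in\mathcal S_0\cup\mathcal S_1,\ d_0(\mathfrak s)\vee d_1(\mathfrak s)\le\varepsilon\}.
$$

As $\varepsilon\downarrow0$, compactness shows that the right side tends to the minimum of $h^*$ on $\mathcal S_0\cap\mathcal S_1$. This set consists of the profiles of twins in $\mathcal K$ and of the laws in $\mathcal K$ with mean zero. ∎

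The least favorable priors describe long shots. Growth is unlikely at the outset, but the odds are of order one when the profit first reaches $rI$.

### 4.3. Universal Guarantees

We call $\Lambda=x_0^*$ the *cautious* selector. It attributes the observed growth to a lucky run of the declining twin.

**Theorem 4.4.**

*(i) For every $P\in\mathcal P$ without downward jumps, the cautious selector satisfies*

$$
\lim_{x\to0}\operatorname{eff}(x,P,\tau_x^\Lambda)\ge2\Big(1+\frac1{\beta(P)}\Big)^{-\beta(P)}>\frac2e .
$$

*(ii) For every $c>2/e$, there are twins of geometric Brownian motions with $h^*<c$.*

*(iii) For every $c>0$, there are twins with bounded downward jumps and $h^*<c$.*

*In (ii) and (iii), for all sufficiently small $x$, no rule has efficiency at least $c$ under both laws.*

*Proof.* (i) By Theorem 4.1(i), we may assume that $P=P_1$ and $\beta_0>\beta_1$. Put $f(\alpha):=\psi_Q(-\alpha)$ for $\alpha\ge0$, and let $\omega>\beta_0$ be its positive zero. Since $Y$ has no downward jumps, optional stopping of $e^{-\omega Y}$ shows that $R$ is exponential with rate $\omega$ under $Q$. Lemma 3.2 gives

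$$
x_i^*=rI\Big(1+\frac1{\omega-\beta_i}\Big). \tag{7}
$$

Let $\sigma^2$ and $\Pi$ be the Gaussian coefficient and the Lévy measure of $Q$. Then $f''(\alpha)=\sigma^2+\int_0^\infty y^2e^{-\alpha y}\,\Pi(dy)$ is nonincreasing. The second divided difference of $f$ at $0,\alpha,\omega$ is

$$
\frac{-f(\alpha)}{\alpha(\omega-\alpha)}=\iint_{s,t\ge0,\ s+t\le1}f''(s\alpha+t\omega)\,ds\,dt,
$$

so it is nonincreasing in $\alpha\in(0,\omega)$. As $f(\beta_0)=f(\beta_1)=-r$, we get $\beta_0(\omega-\beta_0)\ge\beta_1(\omega-\beta_1)$. This means $\omega\ge\beta_0+\beta_1$. By (7), $x_0^*/x_1^*\le1+1/\beta_1$, and therefore

$$
h_1(x_0^*)\ge\rho_{\beta_1}(1+1/\beta_1)=2(1+1/\beta_1)^{-\beta_1}.
$$

(ii) For any twins, $h_0(B^*)>0$ forces $B^*>(1-1/\beta_0)x_0^*$. Hence

$$
h^*\le\rho_{\beta_1}(u)\qquad\text{whenever }1\le u\le(1-1/\beta_0)\,x_0^*/x_1^* . \tag{8}
$$

For Brownian twins, $\omega=\beta_0+\beta_1$. By (7), the upper end of the range in (8) tends to $1+1/\beta_1$ as $\beta_0\to\infty$. Letting $\beta_1\to\infty$ afterwards proves the claim.

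(iii) Fix $\beta_1>2$, $\beta_0=2\beta_1$ and $d>0$. Under $Q$, let $Y_t=at-d\,N_t$, where $N$ is a Poisson process of rate $q$ and

$$
q:=\frac r{(e^{\beta_1d}-1)^2},\qquad a:=\frac r{\beta_1}\Big(1+\frac1{e^{\beta_1d}-1}\Big).
$$

Then $f(\alpha):=\psi_Q(-\alpha)=-a\alpha+q(e^{\alpha d}-1)$ satisfies $f(\beta_0)=f(\beta_1)=-r$, so we obtain twins in $\mathcal P$. There are no upward jumps, so $M$ is exponential with rate $\beta_i$ under $P_i$ by (3). Thus (4) gives

$$
x_i^*=-f(\beta_i-1)\,\frac{\beta_i}{\beta_i-1}\,I .
$$

As $d\to\infty$, we find $x_1^*\to rI$ and $x_0^*\to2rI$. For large $d$, (8) yields $h^*\le\rho_{\beta_1}(3/2)$, which tends to zero as $\beta_1\to\infty$.

The last assertion is Theorem 4.3 for $\mathcal K=\{P_0,P_1\}$. ∎

As an example, take $r=0.05$, $\sigma=0.1$, $I=100$ and the twin drifts $\mu_0=-0.01$ and $\mu_1=0.02$. Then $\beta_0=5$, $\beta_1=2$, $x_0^*=7.5$ and $x_1^*=6$. The selector $x_1^*$, which takes growth to be real, has limiting efficiencies $(h_0,h_1)=(0,1)$. It loses the entire option value if the project is declining. The cautious selector has $(h_0,h_1)=(1,0.96)$.

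## 5. General Payoffs

The sufficiency of one bit does not depend on the threshold structure of the investment problem. Let $g:(0,\infty)\to[0,\infty)$ be a known continuous function, not identically zero, with $g(s)\le Cs$ and $g=0$ on some interval $(0,a]$. We define $J^g$, $V^g$ and $\operatorname{eff}^g$ as in Section 2, with $g$ in place of $g_P$. The choice $g(s)=(s-I)^+$ gives the perpetual American call.

**Theorem 5.1.** *There are rules $\tau_x^0$ and $\tau_x^1$, not depending on $P$, such that for each fixed $P\in\mathcal P$,*

$$
\lim_{x\to0}\operatorname{eff}^g(x,P,\tau_x^i)=1\qquad\text{if }P=P_i .
$$

*Choosing between them by a fair coin gives $\liminf_{x\to0}\operatorname{eff}^g\ge1/2$ for every $P\in\mathcal P$. For $g(s)=(s-I)^+$, no rules achieve a larger constant, even for geometric Brownian motions alone.*

*Proof.* The agent will rehearse candidate rules on blocks of the observed path. For $\alpha>1$, put $G_\alpha(y):=e^{-\alpha y}g(e^y)$. This function is continuous, vanishes at $\pm\infty$ and depends continuously on $\alpha$ in the supremum norm. As in (1),

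$$
x^{-\beta}V^g(x,P)=U(\log x),\qquad U(y):=\sup_\tau E_Q[G_\beta(y+Y_\tau)].
$$

The function $U$ is bounded and uniformly continuous. It is also positive. Indeed, the closure of the union of the supports of the $Y_t$ is a closed additive semigroup with elements of both signs. It is therefore a group, and by (A2) it equals $\mathbb R$.

*Candidate rules.* For $N\in\mathbb N$, consider the rules that stop at the first time $l2^{-N}$ with $Y_{l2^{-N}}\in A_l$, and at time $N$ at the latest. Here each $A_l$ is a finite union of intervals with rational endpoints. Enumerate these countably many rules, with repetitions, as $\varsigma_1,\varsigma_2,\dots$ so that $\varsigma_j\le j$. We claim that

$$
U_k(y):=\max_{j\le k}E_Q[G_\beta(y+Y_{\varsigma_j})]\ \uparrow\ U(y). \tag{9}
$$

To see this, round any rule up to the grid and truncate it at $N$. By right-continuity and Fatou's lemma, nothing is lost as $N\to\infty$. On a finite grid, a first entry rule into Borel sets is optimal. These sets can be approximated in measure by sets $A_l$ of the above form. This proves (9), and by Dini's theorem the convergence is locally uniform.

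*Rehearsal.* Let $k=k(x)$. For $j,l\le k$, apply $\varsigma_j$ to the increments of block $l$, and let $Z_{jl}$ be the stopped increment. Put

$$
\hat U_j(y):=\frac1k\sum_{l=1}^kG_{\hat\beta_i}(y+Z_{jl}).
$$

For fixed $j$, the $Z_{jl}$ are independent copies of $Y_{\varsigma_j}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [17], their empirical distribution function has uniform error above $\varepsilon$ with probability at most $2e^{-2k\varepsilon^2}$. A union bound controls all $j\le k$ at once.

Suppose now that $P=P_i$. Then $\hat\beta_i\to\beta$ in $Q$-probability by Lemma 3.3. Since $G_\beta$ is a uniform limit of functions of bounded variation, integration by parts gives

$$
\varepsilon_k:=\max_{j\le k}\ \sup_y\big|\hat U_j(y)-E_Q[G_\beta(y+Y_{\varsigma_j})]\big|\to0\quad\text{in }Q\text{-probability}.
$$

*The rule.* If $\hat\beta_i\le1$, the rule $\tau_x^i$ never stops, and we put $\varepsilon_k=\infty$. Otherwise it waits until $S:=\inf\{t\ge k^2:X_t>a\}$ and picks the smallest $j\le k$ maximizing $\hat U_j(\log X_S)$. It then applies $\varsigma_j$ to the increments after $S$. By the strong Markov property,

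$$
x^{-\beta}J^g(x,P,\tau_x^i)\ge E_Q\big[(U_k(\log X_S)-2\varepsilon_k)^+\big].
$$

As $k^2=o(|\log x|)$, we have $Q(S=T_a)\to1$. By (F2) and (9), the right side tends to $u:=E[U(\log a+O_\infty)]>0$. On the other hand, stopping before $T_a$ pays nothing, so

$$
x^{-\beta}V^g(x,P)\le E_Q[U(\log X_{T_a})]\to u .
$$

This proves the first assertion. The second follows because $g\ge0$.

*Sharpness.* Let $g(s)=(s-I)^+$ and $x\le I$, and take Brownian twins with $\beta_1=2$. The function $s^{-\beta_i}g(s)$ is maximal at $s_i:=\beta_iI/(\beta_i-1)$, and $X$ hits this level $Q$-almost surely. Hence, for every rule,

$$
\operatorname{eff}^g(x,P_0,\tau)+\operatorname{eff}^g(x,P_1,\tau)=E_Q\big[\rho_{\beta_0}(X_\tau/s_0)^++\rho_2(X_\tau/s_1)^+\big].
$$

Fix $\varepsilon>0$. For $s\le(1+\varepsilon)I$, we have $\rho_2(s/s_1)^+\le4\varepsilon$. For $s\ge(1+\varepsilon)I$, we have $\rho_{\beta_0}(s/s_0)\to0$ uniformly as $\beta_0\to\infty$. So for large $\beta_0$, the two efficiencies add up to at most $1+4\varepsilon$. ∎

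## 6. The Speed of Learning for an Unknown Drift

We return to the flow payoff and to geometric Brownian motion with known volatility $\sigma$. The drift $\mu$ has an arbitrary prior on $K=[\underline\mu,\overline\mu]$, where $\underline\mu<\overline\mu<r$. For $x<rI$, put

$$
L:=\log\frac{rI}x,\qquad\delta(x):=\sup_\nu\Big(1-\frac{V(x,\nu)}{\overline V(x,\nu)}\Big),\qquad m:=\mu-\frac{\sigma^2}2,\qquad\lambda:=\sqrt{m^2+2r\sigma^2}.
$$

Then $\beta=(\lambda-m)/\sigma^2$ and $x^*=(r+\sigma^2\beta/2)I$. Under the tilted law, which we denote by $Q_\lambda$, the process $Y$ has drift $\lambda$.

**Theorem 6.1.** *As $x\to0$, the following holds.*

*(i) If $\sigma^2/2\notin K$, then*

$$
L\,\delta(x)\to\max_{\mu\in K}\ \frac{\sigma^6\lambda\,\beta^3(\beta-1)}{2m^2(2r+\sigma^2\beta)^2}.
$$

*(ii) If $\sigma^2/2$ is an endpoint of $K$, then $\sqrt L\,\delta(x)$ stays between two positive constants.*

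*(iii) If $\sigma^2/2$ is an interior point of $K$, then $\delta(x)$ tends to the positive limit given by Theorem 4.3.*

*Proof.* In case (iii), $K$ contains twins and Theorem 4.3 applies. In the other cases, $m$ does not change sign, so $\lambda$ parametrizes $K$. We reduce the stopping problem to the estimation of $\lambda$.

Reweighting the prior by $V(x,\cdot)$ and using (1), we obtain

$$
\delta(x)=\sup_w\inf_\tau\int(1-\operatorname{eff})\,dw,\qquad\operatorname{eff}=E_{Q_\lambda}[\rho_\beta(X_\tau/x^*)],
$$

where $w$ ranges over all priors. Define the loss

$$
\ell(\lambda',\lambda):=1-\rho_{\beta(\lambda)}\big(x^*(\lambda')/x^*(\lambda)\big).
$$

It lies between two positive multiples of $(m'-m)^2$. In case (i), the identities $\rho_\beta''(1)=-\beta(\beta-1)$ and $d\lambda/d\beta=-m/\beta$ give the uniform expansion

$$
\ell(\lambda',\lambda)=A(\lambda)(\lambda'-\lambda)^2+O(|\lambda'-\lambda|^3),\qquad A:=\frac{\sigma^4\beta^3(\beta-1)}{2m^2(2r+\sigma^2\beta)^2}. \tag{10}
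$$

*Upper bounds.* Under $Q_\lambda$, the time $T_{rI}$ is inverse Gaussian. It has mean $L/\lambda$, variance $L\sigma^2/\lambda^3$ and fourth central moment $O(L^2)$. Define $1/\hat\lambda$ as the projection of $T_{rI}/L$ onto the range of $1/\lambda$. Uniformly on $K$,

$$
E_{Q_\lambda}(\hat\lambda-\lambda)^2\le\frac{\lambda\sigma^2}L+O(L^{-3/2}),\qquad E_{Q_\lambda}|\hat\lambda-\lambda|^3=O(L^{-3/2}).
$$

The rule that uses the trigger $x^*(\hat\lambda)>rI$ after $T_{rI}$ satisfies $1-\operatorname{eff}=E_{Q_\lambda}\ell(\hat\lambda,\lambda)$. Together with (10), this gives the upper bound in (i). For (ii), we use $(m'-m)^2\le|m'^2-m^2|=|\lambda'^2-\lambda^2|$.

*Lower bounds.* Let $T^+$ be the hitting time of $\max_Kx^*$, and let $L^+:=Y_{T^+}=L+O(1)$. At $T^+$, immediate investment is optimal for every drift, so we may assume $\tau\le T^+$. Let $K'$ be a closed subinterval of $K$. Project $X_\tau$ onto $x^*(K')$ and write the result as $x^*(\hat\lambda)$. This defines an $\mathcal F_{T^+}$-measurable estimator with $E_{Q_\lambda}\ell(\hat\lambda,\lambda)\le1-\operatorname{eff}$ on $K'$.

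On $\mathcal F_{T^+}$, the likelihood is proportional to $\exp\big((\lambda L^+-\lambda^2T^+/2)/\sigma^2\big)$. This is a regular exponential family with Fisher information $L^+/(\lambda\sigma^2)$. Let $w$ be a smooth prior density for $\lambda$, supported in $\lambda(K')$, with finite Fisher information $\mathcal I(w)$. The van Trees inequality [12] gives

$$
\int E_{Q_\lambda}(\hat\lambda-\lambda)^2\,w(\lambda)\,d\lambda\ge\Big(\int\frac{L^+}{\lambda\sigma^2}\,w(\lambda)\,d\lambda+\mathcal I(w)\Big)^{-1}.
$$

We let $L\to\infty$ and then shrink $K'$ to a maximizer of $A\lambda\sigma^2$. By (10), this proves (i).

For (ii), let $w$ be uniform on the two points of $K$ with $m=0$ and $|m|=L^{-1/4}$. Their tilted drifts $\lambda,\lambda'$ differ by $O(L^{-1/2})$. So their relative entropy on $\mathcal F_{T^+}$,

$$
\mathrm{KL}=\frac{(\lambda-\lambda')^2L^+}{2\lambda\sigma^2},
$$

is bounded. By the Bretagnolle–Huber inequality [23, Lemma 2.6], $\int\min\{dQ_\lambda,dQ_{\lambda'}\}\ge\frac12e^{-\mathrm{KL}}$. For every value of $\hat\lambda$, the two losses add up to at least a constant times $L^{-1/2}$. Hence so do their expectations. ∎

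## References

[1] S. Asmussen. Conditioned limit theorems relating a random walk to its associate, with applications to risk reserve processes and the GI/G/1 queue. *Adv. Appl. Probab.* 14 (1982), 143–170.

[2] J. Bertoin and R. A. Doney. Cramér's estimate for Lévy processes. *Statist. Probab. Lett.* 21 (1994), 363–365.

[3] J. Bertoin and M. Savov. Some applications of duality for Lévy processes in a half-line. *Bull. Lond. Math. Soc.* 43 (2011), 97–110. Numbering as in arXiv:0912.0131.

[4] S. Boyarchenko. Irreversible decisions and record-setting news principles. *Amer. Econ. Rev.* 94 (2004), 557–568.

[5] S. J. Brown, W. N. Goetzmann and S. A. Ross. Survival. *J. Finance* 50 (1995), 853–873.

[6] S. Christensen, N. Dexheimer and C. Strauch. Data-driven optimal stopping: A pure exploration analysis. arXiv:2312.05880, 2023.

[7] S. Christensen, C. Strauch and L. Trottner. Learning to reflect: A unifying approach for data-driven stochastic control strategies. *Bernoulli* 30 (2024).

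[8] J.-P. Décamps, T. Mariotti and S. Villeneuve. Investment timing under incomplete information. *Math. Oper. Res.* 30 (2005), 472–500.

[9] A. K. Dixit and R. S. Pindyck. *Investment under Uncertainty.* Princeton University Press, 1994.

[10] E. Ekström and J. Vaicenavicius. Optimal liquidation of an asset under drift uncertainty. *SIAM J. Financial Math.* 7 (2016), 357–381.

[11] F. Gierens and B. A. Neumann. An irreversible investment problem with incomplete information about profitability. arXiv:2502.12661, 2025.

[12] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1 (1995), 59–79.

[13] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes.* 2nd ed., Springer, 2003.

[14] P. Kleer, J. van Leeuwaarden and D. Noordenbos. Sample-based prophet inequalities for random walks. arXiv:2609.26017, 2026.

[15] M. Klein. Comment on "Investment timing under incomplete information". *Math. Oper. Res.* 34 (2009), 249–254.

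[16] M. Kohler and H. Walk. On data-based optimal stopping under stationarity and ergodicity. *Bernoulli* 19 (2013), 931–953.

[17] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18 (1990), 1269–1283.

[18] R. McDonald and D. Siegel. The value of waiting to invest. *Quart. J. Econ.* 101 (1986), 707–727.

[19] E. Mordecki. Optimal stopping and perpetual options for Lévy processes. *Finance Stoch.* 6 (2002), 473–493.

[20] D. Russo, A. Zeevi and T. Zhang. Learning to stop with surprisingly few samples. arXiv:2102.10025, 2021.

[21] K. Sato. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, 1999.

[22] B. A. Surya. An approach for solving perpetual optimal stopping problems driven by Lévy processes. *Stochastics* 79 (2007), 337–361.

[23] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

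## A. Appendix

For Lévy processes, convergence in law of $Y_1$ implies convergence in law in the Skorokhod space [13, Corollary VII.3.6]. In particular, the running supremum and infimum at every fixed time converge in law.

*Proof of Lemma 3.3.* By convexity, $\psi_{P^n}\to\psi_P$ locally uniformly on the domain of $\psi_P$. Hence $\beta(P^n)\to\beta(P)$, and $\psi_{Q^n}\to\psi_Q$ on the domain of $\psi_Q$. So the law of $Y_1$ under $Q^n$ tends to $F$. By the weak law of large numbers, $\hat F\to F$ in $Q^n$-probability.

Next we treat the roots. Put $\Phi(\alpha):=e^{\psi_Q(-\alpha)}$, and let $\Phi_n$ be convex functions converging to $\Phi$ on its domain. Fix a small $\varepsilon>0$. For large $n$, the function $\max\{\Phi_n,e^{-r}\}$ is larger at $\beta_1-\varepsilon$ and at $\beta_0+\varepsilon$ than at $\beta_0$. So all its minimizers lie between these two points. If $\beta_1<\beta_0$, then eventually $\Phi_n<e^{-r}$ at $\beta_1+\varepsilon$ and at $\beta_0-\varepsilon$, so these points are minimizers. Thus the endpoints of the set of minimizers converge to $\beta_1$ and $\beta_0$.

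Taking $\Phi_n(\alpha)=e^{\psi_{Q^n}(-\alpha)}$ shows that the roots of (2) converge. For $\alpha$ in the open domain of $\Phi$, the variable $e^{-\alpha Y_1}$ is bounded in $L^p(Q^n)$ for some $p>1$ and all large $n$. The weak law for uniformly integrable arrays gives $\hat\Phi(\alpha)\to\Phi(\alpha)$ in probability. For each $\varepsilon$, the argument above uses only finitely many values of $\alpha$. Hence $\hat\beta_i\to\beta_i$ in probability.

It remains to treat $H$. Let $R^{(k)}:=-\inf_{t\le k}Y_t$. The maximal inequality for the $Q^n$-supermartingale $e^{-\beta(P^n)Y}$ gives

$$
Q^n(R\ne R^{(k)})\le Q^n\Big(\inf_{t\ge k}Y_t<0\Big)\le e^{-rk},
$$

and the same bound holds for $Q$. Hence the laws of $R$ and of $R^{(k_n)}$ under $Q^n$ both converge to the law of $R$ under $Q$. For large $n$, (5) holds for $Q^n$ with the same $\bar\alpha$, which gives uniform integrability. The variables $R_l$ are independent copies of $R^{(k_n)}$. So for each $\alpha<\bar\alpha$,

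$$
E_{Q^n}[e^{\alpha R}]\to H(\alpha)\qquad\text{and}\qquad\hat H(\alpha)\to H(\alpha)\ \text{ in probability}.
$$

By monotonicity in $\alpha$, both limits are locally uniform. The formula of Lemma 3.2 now gives the remaining claims. ∎

*Proof of Lemma 3.4.* For $y\in\mathbb R$, put $c_P(y):=e^{\beta(P)y}P(M>y)\in[0,1]$, and write $c_n:=c_{P^n}$. By (3) and (F2), $c_P(y)$ tends to a limit $c>0$ as $y\to\infty$. This is Cramér's estimate (compare [2]). We need the following uniform version:

$$
c_n(y_n)\to c\qquad\text{whenever }y_n\to\infty. \tag{11}
$$

We first bound the overshoots. By the strong Markov property, the $Q^n$-expected number of integers $j\ge0$ with $Y_j$ in a given unit interval is at most

$$
\sum_{j\ge0}Q^n(Y_j\le1)\le\frac{e^{\beta(P^n)}}{1-e^{-r}} .
$$

Choose $\eta>0$ with $\psi_Q(\eta)<\infty$. Doob's inequality gives $Q^n(\sup_{t\le1}Y_t>u)\le Ce^{-\eta u}$ for large $n$. If $O_y>u>0$, there is an integer $j$ with $Y_j\le y$ and $\sup_{t\le1}Y_{j+t}>y+u$. Summing over $j$ and over the unit intervals below $y$, we obtain

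$$
Q^n(O_y>u)\le C'e^{-\eta u}\qquad\text{for all }y\ge0,\ u>0\text{ and all large }n.
$$

Now fix $u,\varepsilon>0$, and choose $a>0$ such that $|c_P(z)-c|\le\varepsilon$ for $z\ge a-u-1$. The law of $M$ under $P^n$ converges to its law under $P$. So if $z_n\to z$, every limit point of $c_n(z_n)$ lies in $[c_P(z),c_P(z-)]$. It follows that

$$
\limsup_n\ \sup_{z\in[a-u,a]}|c_n(z)-c|\le\varepsilon .
$$

For $y_n\ge a$, the strong Markov property and the change of measure at the first passage above $y_n-a$ give

$$
c_n(y_n)=E_{Q^n}\big[c_n(a-O_{y_n-a})\big].
$$

Therefore $\limsup_n|c_n(y_n)-c|\le\varepsilon+C'e^{-\eta u}$. Since $u$ and $\varepsilon$ are arbitrary, (11) follows.

By Lemma 3.1, (4) and integration by parts,

$$
x^{-\beta}J(x,P,T_B)=I\Big(\frac B{x^*}-1\Big)B^{-\beta}\,c_P\Big(\log\frac Bx\Big)+\frac I{x^*}\int_B^\infty s^{-\beta}\,c_P\Big(\log\frac sx\Big)\,ds .
$$

We apply this identity to $(x_n,P^n,B_n)$. By (11), Lemma 3.3 and dominated convergence, the limit is

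$$
cI\Big[\Big(\frac B{x^*}-1\Big)B^{-\beta}+\frac{B^{1-\beta}}{(\beta-1)x^*}\Big]=v(P)\,\rho_\beta(B/x^*),\qquad v(P):=\frac{cI}{(\beta-1)(x^*)^{\beta}} .
$$

The statement about $V$ is the case $B_n=x^*(P^n)$. ∎
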